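\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\mathsf{softmax}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{In-Context Learning with Representations:\\ Training Transformers with an Order-Optimal Number of Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer softmax transformer can be trained by gradient descent to perform ridge regression in context over an unknown representation. The known guarantee, due to Yang, Huang, Liang and Chi, needs as many attention heads as there are examples in the prompt. We determine how many heads are really needed. For prompts of length $N$ and a generic dictionary of $K\ge 2N$ tokens in $\R^d$, the answer is $\lceil NK/(K+d\min\{d,N-1\})\rceil$ up to a factor of two in each direction. With twice this number, gradient descent from a grouped random initialization converges linearly to the global minimum, for every representation. With fewer than half, almost every underdetermined problem has an excess loss that no choice of parameters removes. When $N\le d+1$, as few as $\lceil K/d\rceil+1$ heads suffice. For random dictionaries and short prompts, one more logarithmic factor in the number of heads gives an iteration count that depends only on the accuracy and the conditioning of the features. We also give two guarantees with few heads from the original initialization, whose value weights are zero.
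\end{abstract}

\tableofcontents

\section{Introduction}

Pretrained transformers can solve a new task from a few labeled examples in their input, with no change to their weights \citep{brown}. Following \citet{garg}, much of the theory of this ability, called in-context learning (ICL), asks what gradient descent (GD) produces when a shallow transformer is trained on a family of regression tasks.

\citet{yang} answered this question for prompts that are too short to determine the task. Their tasks are linear combinations of $m$ unknown basis functions. A prompt labels $N$ tokens of a dictionary of size $K$, and the model must label all $K$. Their main theorem shows that GD on a one-layer transformer with $H$ softmax heads converges linearly to the global minimum, where the model performs ridge regression over the basis functions.

That theorem requires $H\ge N$. In its proof the attention patterns barely move, and the value weights fit the target by combining $N$ linearly independent patterns. The authors remark that the condition may be unnecessary, although in their experiment the loss stalls when $H<N$. This leaves a basic question:
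\begin{center}
\emph{How many heads does gradient descent need in order to learn ridge regression in context?}
\end{center}
Their rate also depends on the least eigenvalue of a random matrix, for which no quantitative lower bound is given. So we ask further:
\begin{center}
\emph{Can training be provably fast when the number of heads is close to the minimum?}
\end{center}

\subsection{Our contributions}

We keep the architecture, the loss and the update rule of \citet{yang}. With $d$ the token dimension, put
\begin{equation}\label{eq:Hstar}
r:=\min\{d,N-1\},\qquad H_\star:=\frac{NK}{K+rd}.
\end{equation}
\begin{itemize}
\item We prove linear convergence to the global minimum with $\min\{N,2\lceil H_\star\rceil\}$ heads, and with $\lceil K/d\rceil+1$ heads when $N\le d+1$ (Theorem~\ref{thm:main}). This holds for almost every dictionary and every representation. The initialization arranges the heads in groups, and groups of size one give back the scheme of \citet{yang}. In the dimensions of their experiment ($N=30$, $K=200$, $d=100$), the requirement falls from $30$ heads to $3$.
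\item We show that $(1-N/K)H_\star$ heads are necessary for almost every representation with $m\ge N$, whatever the training method (Theorem~\ref{thm:lower}).
\item We bound the rate explicitly (Theorem~\ref{thm:rate}). For random tokens and $N\le cd$, about $(1+K/d)\log(NK)$ heads reach accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number of the regularized feature Gram matrix.
\item We go below $N$ heads from the original initialization (Theorem~\ref{thm:zero}). When $N\le d+1$, one change of learning rate makes $\lceil K/d\rceil+1$ heads sufficient. For orthonormal dictionaries, two heads suffice with constant learning rates.
\end{itemize}
Table~\ref{tb} summarizes these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Heads & Dictionary & Initialization and rates\\
\midrule
\citet{yang} & $N$ suffice & mild condition & zero values, constant rates\\
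Theorem~\ref{thm:main} & $\min\{N,2\lceil H_\star\rceil\}$ suffice & almost every & grouped, constant rates\\
Theorem~\ref{thm:main}, $N\le d+1$ & $\lceil K/d\rceil+1$ suffice & almost every & grouped, constant rates\\
Theorem~\ref{thm:zero}(a), $N\le d+1$ & $\lceil K/d\rceil+1$ suffice & almost every & zero values, one switch\\
Theorem~\ref{thm:zero}(b) & $2$ suffice & orthonormal & zero values, constant rates\\
Theorem~\ref{thm:lower} & $(1-N/K)H_\star$ needed & every & any method\\
\bottomrule
\end{tabular}
\caption{Heads needed to reach the optimal loss. The first three rows hold for every representation. The last three hold for almost every representation with $m\ge N$.}\label{tb}
\end{table}

\subsection{Related work}

\paragraph{Training dynamics of transformers performing ICL.}
ICL with representations was introduced by \citet{guo}, who constructed transformers that solve it. \citet{huang} and \citet{li} analyze the training of one softmax head that retrieves prompt tokens matching the query. \citet{chen} and \citet{he} study several heads on linear regression with Gaussian inputs. For the model considered here, we know of no earlier convergence guarantee with $H<N$.

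\paragraph{Global convergence for softmax attention.}
Other architectures and losses are treated by \citet{wu}, \citet{song}, \citet{deora} and \citet{arda} near initialization, by \citet{goel} with preconditioning, and by \citet{petit} in the limit of infinitely many heads. Our descent lemma is a lazy-training argument in the manner of \citet{chizat} and \citet{oymak19}. Cancelling the initial output by duplicating units is also standard \citep{chizat,arda}. The use of Hermite expansions and the matrix Chernoff bound in Theorem~\ref{thm:rate} follows \citet{oymak20} and \citet{montanari}.

\paragraph{Capacity and Jacobian rank.}
For two-layer networks, \citet{bubeck}, \citet{zhang} and \citet{madden} obtain interpolation from a full-rank Jacobian by doubling the width, and \citet{madden} pair this with a dimension count. We follow the same plan. Their rank theorems concern generic inputs and do not cover our setting, where the $NK$ outputs are indexed by pairs of tokens from one dictionary. We compute the rank using the partition theorem of \citet{edmonds}; see \citet{mohammadi} for the general connection between matroid unions and sums of tangent spaces. \citet{mahdavi} and \citet{rajaraman} count heads for memorization and for Boolean functions.

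\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $e_k$ for a coordinate vector, and $\one$ for an all-ones vector. The norm $\norm{\cdot}$ is Euclidean for vectors and parameter tuples, and is the operator norm for matrices and linear maps. Matrix spaces carry the Frobenius inner product. The symbol $\circ$ denotes entrywise products and powers.

\section{Problem Setup}

\paragraph{In-context learning with representation.}
The dictionary consists of distinct unit vectors $v_1,\dots,v_K\in\R^d$, with $d\ge2$ and $2\le N<K$. A map $f:\R^d\to\R^m$ is fixed. A task $\lambda\in\R^m$ produces the labels
\[
y_k=\lambda^\top(f(v_k)+\epsilon_k),\qquad \epsilon_k\overset{i.i.d.}{\sim}\mathcal N(0,\tau I_m),\quad \tau>0.
\]
During training, $\lambda$ is independent of the noise and $\E[\lambda\lambda^\top]=I_m$. The prompt reveals $y=(y_1,\dots,y_N)^\top$. Define
\begin{gather*}
V=(v_1,\dots,v_N),\qquad \widehat V=(v_1,\dots,v_K),\qquad Z=(f(v_1),\dots,f(v_N)),\\
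Z^Q=(f(v_{N+1}),\dots,f(v_K)),\qquad \bar Z=(Z^\top Z+m\tau I_N)^{1/2}.
\end{gather*}
``Almost every dictionary'' refers to the product of uniform measures on the sphere. ``Almost every $f$'' refers to Lebesgue measure on $(Z,Z^Q)$.

\paragraph{Transformer architecture.}
Head $h\in[H]$ has an attention matrix $Q_h\in\R^{d\times d}$ and value weights $w_h\in\R^K$. With $\theta=\{Q_h,w_h\}_{h=1}^H$, the transformer of \citet{yang} predicts
\[
\widehat y_k=\langle y,\widehat A_k(\theta)\rangle,\qquad \widehat A_k(\theta)=\sum_{h=1}^H w_{h,k}\,s_k^h,\qquad s_k^h=\sm(V^\top Q_hv_k).
\]
Let $\widehat A(\theta)\in\R^{N\times K}$ have columns $\widehat A_k(\theta)$.

\paragraph{Training via GD.}
The loss is $\LL(\theta)=\frac1{2K}\sum_k\E(\widehat y_k-y_k)^2$, and the updates are
\[
Q_h^{(t+1)}=Q_h^{(t)}-\eta_Q\nabla_{Q_h}\LL(\theta^{(t)}),\qquad w_h^{(t+1)}=w_h^{(t)}-\eta_w\nabla_{w_h}\LL(\theta^{(t)}).
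\]
Let $\LL^\star$ be the least loss of any predictor that is linear in $y$. Then $\LL\ge\LL^\star$ for every $H$. More precisely (Lemma~\ref{lm:loss}),
\begin{equation}\label{eq:gap}
\Delta(\theta):=\LL(\theta)-\LL^\star=\frac1{2K}\big\|\bar Z(\widehat A(\theta)-A)\big\|_F^2,\qquad A:=\big(I_N,\ \bar Z^{-2}Z^\top Z^Q\big).
\end{equation}
We write $A_k$ for the columns of $A$, and $\Delta^{(t)}=\Delta(\theta^{(t)})$.

\section{Theoretical Analysis}

\subsection{Training time convergence}

\paragraph{Grouped initialization.}
Let $H=GJ$, and index the heads by $h=(g,j)\in[G]\times[J]$. Fix $\beta,\sigma>0$. Draw $Q_1,\dots,Q_G$ with i.i.d.\ $\mathcal N(0,\beta^2)$ entries. For $j<J$, draw $a_{(g,j),k}$ independently and uniformly from $[-\sigma,\sigma]$. Set
\begin{equation}\label{eq:init}
a_{(g,J),k}=-\sum_{j<J}a_{(g,j),k},\qquad Q^{(0)}_{(g,j)}=Q_g,\qquad w_h^{(0)}=\gamma a_h,
\end{equation}
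where $\gamma$ is chosen below. The heads are not tied during training. The initial output is zero, so $\Delta^{(0)}=\|\bar ZA\|_F^2/(2K)$ does not depend on $\gamma$. For $J=1$ we get $w^{(0)}=0$ and independent Gaussian attention matrices, as in \citet{yang}.

Write $S_k^h=\diag(s_k^h)-s_k^hs_k^{h\top}$. The \emph{tangent map} at $(Q^{(0)},a)$ sends $X=(X_h)\in(\R^{d\times d})^H$ and $b\in\R^{H\times K}$ to the $N\times K$ matrix with columns
\begin{equation}\label{eq:tangent}
\TT(X,b)_k=\sum_{h=1}^H\Big(b_{h,k}\,s_k^h+a_{h,k}\,S_k^hV^\top X_hv_k\Big).
\end{equation}
It depends on neither $f$ nor $\gamma$. We can say exactly when it is onto.

\begin{prop}[Rank at initialization]\label{prop:rank}
For almost every dictionary, $\TT$ is almost surely onto $\R^{N\times K}$ if
\begin{equation}\label{eq:count}
G\big(K+r\min\{(J-1)d,\,K\}\big)\ \ge\ NK.
\end{equation}
If \eqref{eq:count} fails, $\TT$ is never onto.
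\end{prop}
\begin{proof}See Appendix~\ref{app:rank}.\end{proof}

\paragraph{Choice of learning rates.}
Let $\zeta$ and $\bar\zeta$ be the least and greatest eigenvalues of $(\bar Z\TT)(\bar Z\TT)^*$, and let $a_{\max}=\max_{h,k}|a_{h,k}|$. Since $\bar Z$ is invertible, $\zeta>0$ exactly when $\TT$ is onto. In that case take
\begin{equation}\label{eq:lr}
\gamma\ \ge\ \frac{63\,\|\bar Z\|\,(2+3\sqrt K\,a_{\max})\sqrt{2K\Delta^{(0)}}}{\zeta},\qquad 0<\eta_w\le\frac K{\bar\zeta},\qquad \eta_Q=\frac{\eta_w}{\gamma^2}.
\end{equation}

\paragraph{Theoretical guarantee.}
Let $H_+$ be the least value of $GJ$ subject to \eqref{eq:count}.

\begin{thm}[Training time convergence]\label{thm:main}
Suppose \eqref{eq:count} holds. For almost every dictionary, almost surely, and for every representation $f$, we have $\zeta>0$, and GD with \eqref{eq:init} and \eqref{eq:lr} satisfies
\begin{equation}\label{eq:linear}
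\LL(\theta^{(t)})-\LL^\star\ \le\ \Big(1-\frac{\eta_w\zeta}{2K}\Big)^t\big(\LL(\theta^{(0)})-\LL^\star\big),\qquad t\ge0.
\end{equation}
In particular $\inf_\theta\LL=\LL^\star$. The number of heads required obeys
\begin{equation}\label{eq:Hplus}
H_+\le\min\{N,\ 2\lceil H_\star\rceil\},\qquad\text{and}\qquad H_+\le\lceil K/d\rceil+1\quad\text{if }N\le d+1.
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Any $H\ge H_+$ can be used, because extra heads with zero value weights only enlarge the range of $\TT$. Also, \eqref{eq:linear} holds for any dictionary at which $\TT$ is onto. For $J=1$, condition \eqref{eq:count} reads $H\ge N$, our $\zeta$ is the quantity $\zeta_0$ of \citet{yang}, and \eqref{eq:linear} is the bound of their Theorem~1, under a different lower bound on $\gamma$. For $J\ge2$, small changes of the attention matrices supply the directions that the value weights cannot.

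\subsection{The necessary number of heads}

\begin{thm}[Lower bound]\label{thm:lower}
Fix any dictionary and any $Z$. If
\[
H\,(K-N+rd)<\operatorname{rank}(Z)\,(K-N),
\]
then $\inf_\theta\LL(\theta)>\LL^\star$ for almost every $Z^Q$. Hence, for $m\ge N$ and almost every $f$, approaching $\LL^\star$ requires
\[
H\ \ge\ H_-:=\frac{N(K-N)}{K-N+rd}\ \ge\ \Big(1-\frac NK\Big)H_\star.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The bound concerns the infimum, so it also covers weights that diverge and attention that becomes hard. For $K\ge2N$ and $m\ge N$, the two theorems place the threshold between $\frac12\lceil H_\star\rceil$ and $2\lceil H_\star\rceil$. Thus the condition $H\ge N$ has the right order only when $K\gtrsim rd$.

Away from $K\asymp rd$, the leading constants also agree. Suppose $N/K\to0$.
\begin{itemize}
\item If $K/(rd)\to\infty$, then $H_-\sim N\ge H_+$.
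\item If $K/(rd)\to0$ and $K/d\to\infty$, take $J-1=j=\lfloor\sqrt{K/d}\rfloor$. This gives $H_+\le(j+1)\big(NK/(rjd)+1\big)\sim NK/(rd)\sim H_-$.
\end{itemize}

\subsection{Explicit iteration complexity}

Let $\kappa$ be the condition number of $\bar Z^2$. The next result replaces genericity by a condition on the prompt tokens that can be checked directly.

\begin{thm}[Explicit rate]\label{thm:rate}
For each integer $q\ge1$ there are $c_0,c,C>0$, depending only on $q$, with the following property. Suppose $(V^\top V)^{\circ q}\succeq\frac12I_N$. Let $\delta\in(0,1)$ and $\ell=\log(GNK/\delta)$. Use \eqref{eq:init} with $J=2$, $\sigma=\sqrt{3N}$, $\beta=c_0/\sqrt\ell$ and
\[
G\ \ge\ C\,\|V\|^2\|\widehat V\|^2\,\ell^{\,q}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:spectrum}
\frac{cG}{N\ell^{\,q-1}}\,I\ \preceq\ \TT\TT^*\ \preceq\ \frac{CG\|V\|^2}{N}\,I .
\end{equation}
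On this event, for every $f$, GD with \eqref{eq:lr} and $\eta_w=KN/(CG\|V\|^2\|\bar Z\|^2)$ reaches $\Delta^{(t)}\le\varepsilon<\Delta^{(0)}$ in
\[
O\big(\kappa\,\|V\|^2\,\ell^{\,q-1}\log(\Delta^{(0)}/\varepsilon)\big)
\]
steps. One can take $\gamma=O(\kappa N^{3/2}K^{1/2}\ell^{\,q-1}\|A\|_F/G)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

For independent uniform tokens, $\|V\|^2=O(1+N/d)$ and $\|\widehat V\|^2=O(1+K/d)$ with high probability \citep{vershynin}. The hypothesis then holds with $q=1$ if $N$ is at most a small multiple of $d$. It holds with a constant $q$ if $N\le d^{O(1)}$, by Gershgorin's theorem, since distinct prompt tokens have inner products $O(\sqrt{\log d/d})$. For $K\le rd$, the number of heads is therefore $O(\lceil H_\star\rceil\ell^q)$.

When $q=1$ and $\|V\|=O(1)$, the step count is $O(\kappa\log(\Delta^{(0)}/\varepsilon))$. By comparison, the rule of \citet{yang} forces $\eta_w\le K/(H\|\bar Z\|^2)$, and taking traces gives $\zeta_0\le H\|\bar Z\|^2/N$. The contraction factor they certify is thus never below $1-1/(2N)$, even if $\kappa=1$.

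\subsection{Training from zero value weights}

When $w^{(0)}=0$, the tangent map has rank at most $HK$. For $H<N$, linearizing at the starting point therefore cannot prove convergence. The missing directions must be created during training, and we show that they are in two settings.

\begin{thm}[Original initialization]\label{thm:zero}
Let $w^{(0)}=0$ and $Q_h^{(0)}=\beta\,\Xi_h$, where the $\Xi_h$ have i.i.d.\ $\mathcal N(0,1)$ entries. Each statement below holds almost surely, for every sufficiently small $\eta_w>0$ and then every sufficiently small $\beta>0$. The constants $c,C>0$ do not depend on $\beta$ or $t$.
\begin{enumerate}
\item[(a)] Let $\lceil K/d\rceil<H<N\le\min\{d+1,m\}$. Use $\eta_Q=0$ for the first $t_0=\lceil\beta^{-3/2}\rceil$ steps, and $\eta_Q=\eta_w/\gamma^2$ afterwards, where $\gamma=\eta_wt_0\beta/K$. For almost every dictionary and almost every $f$,
\[
\Delta^{(t_0+t)}\le e^{-ct}\Delta^{(0)}.
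\]
\item[(b)] Let the dictionary be orthonormal, let $H=2$, and suppose no column of $A$ is a multiple of $\one$, as is true for almost every $f$. With the constant rate $\eta_Q=\beta^4\eta_w/2$,
\[
\Delta^{(t)}\le Ce^{-c\beta^2t}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:zero}.\end{proof}

Part (b) uses exactly the algorithm of \citet{yang}, with different scales and two heads in place of $N$. As they observe, one head cannot fit a column of $A$ that has entries of both signs.

\subsection{Inference time performance}

The inference guarantee of \citet{yang} carries over. Let $\widehat\lambda$ minimize $\|y-Z^\top\lambda\|^2+m\tau\|\lambda\|^2$. Since $\widehat\lambda=Z\bar Z^{-2}y$, the vector $\widehat y^\star:=A^\top y$ lists the prompt labels followed by the ridge predictions $(Z^Q)^\top\widehat\lambda$. From \eqref{eq:gap} and $\bar Z^2\succeq m\tau I$, every prompt satisfies
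\[
\frac1{2K}\|\widehat y-\widehat y^\star\|^2\le\frac{\|y\|^2}{m\tau}\,\Delta^{(t)}.
\]
So under Theorems~\ref{thm:main}, \ref{thm:rate} and \ref{thm:zero}, the trained model converges linearly to ridge regression, including on tasks outside the training distribution.

\section{Conclusion}

For generic dictionaries with $K\ge2N$ and $m\ge N$, the number of heads needed to learn ridge regression in context is of order $\lceil H_\star\rceil$, and GD attains this order. Two questions remain open. Our bounds differ by a constant factor when $K\asymp rd$. We also do not know whether constant learning rates and $w^{(0)}=0$ suffice with $O(\lceil H_\star\rceil)$ heads for a general dictionary: Theorem~\ref{thm:main} uses nonzero value weights, Theorem~\ref{thm:zero}(a) changes a learning rate, and Theorem~\ref{thm:zero}(b) assumes orthonormal tokens.

\appendix

\section{Proof Preparation}

\subsection{Classical results}

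We use the following facts.
\begin{enumerate}
\item[(F1)] A real-analytic function on a connected analytic manifold is either identically zero or nonzero almost everywhere.
\item[(F2)] \citep{edmonds} A finite family of vectors can be partitioned into $G$ linearly independent subfamilies if and only if every subfamily $I$ has $|I|\le G\operatorname{rank}(I)$.
\item[(F3)] \citep{rado} Subspaces $U_1,\dots,U_K$ contain linearly independent vectors $x_k\in U_k$ if and only if $\dim\sum_{k\in I}U_k\ge|I|$ for all $I\subseteq[K]$.
\item[(F4)] The real field with the exponential function is o-minimal \citep{wilkie}. In an o-minimal structure, the image of $\R^n$ under a definable map has dimension at most $n$, and taking the closure preserves dimension \citep[Chapter~4]{dries}. A definable subset of $\R^n$ of dimension less than $n$ is Lebesgue null.
\item[(F5)] Let $g\sim\mathcal N(0,I_d)$, and let $h_n$ be the orthonormal Hermite polynomials. For unit vectors $v,v'$, we have $\E[h_n(v^\top g)h_{n'}(v'^\top g)]=\mathbf 1_{n=n'}\langle v,v'\rangle^n$. A polynomial $\psi(g)$ of degree $q$ satisfies $\|\psi\|_{L^4}\le3^{q/2}\|\psi\|_{L^2}$. A smooth $\phi$ satisfies $\operatorname{Var}\phi(g)\le\E\|\nabla\phi(g)\|^2$. See \citet{janson}.
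\item[(F6)] \citep{tropp} Let $Y_g$ be independent $n\times n$ random matrices with $0\preceq Y_g\preceq BI$ and $\mu_-I\preceq\sum_g\E Y_g\preceq\mu_+I$. Then $\frac12\mu_-I\preceq\sum_gY_g\preceq2\mu_+I$ with probability at least $1-2ne^{-\mu_-/(8B)}$.
\end{enumerate}

\subsection{Auxiliary lemmas}

The first lemma is due to \citet{yang}. We include its short proof.

\begin{lm}[Reformulation of the loss]\label{lm:loss}
Identity \eqref{eq:gap} holds.
\end{lm}
\begin{proof}
For $x\in\R^N$, averaging over $\lambda$ and the noise gives
\[
\E(x^\top y-y_k)^2=\|Zx-f(v_k)\|^2+m\tau\big(\|x\|^2+1-2x_k\mathbf 1_{k\le N}\big).
\]
This quadratic in $x$ has Hessian $2\bar Z^2$ and minimizer $A_k$. Complete the square and sum over $k$.
\end{proof}

\begin{lm}[Softmax bounds]\label{lm:softmax}
Let $s=\sm(x)$ and $s'=\sm(x')$. Put $S=\diag(s)-ss^\top$, and define $S'$ likewise. For every $z$,
\[
\|Sz\|_1\le\|z\|_\infty,\qquad \|s-s'\|_1\le\|x-x'\|_\infty,\qquad \|(S-S')z\|_1\le3\|x-x'\|_\infty\|z\|_\infty .
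\]
\end{lm}
\begin{proof}
The quantity $\|Sz\|_1=\sum_is_i|z_i-s^\top z|$ is at most the standard deviation of $z$ under $s$, which is at most $\|z\|_\infty$. Since $S$ is the Jacobian of softmax, integration gives the second bound. The third follows from
\[
(S-S')z=(s-s')\circ\big(z-(s^\top z)\one\big)-\big((s-s')^\top z\big)s'.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We state the descent argument for an arbitrary starting point, because Appendix~\ref{app:zero} uses it again.

\begin{lm}[Linear convergence]\label{lm:descent}
Let $\theta^{(0)}$ be arbitrary, let $\gamma>0$, and put $a=w^{(0)}/\gamma$. If the tangent map at $(Q^{(0)},a)$ is onto and \eqref{eq:lr} holds, then \eqref{eq:linear} holds.
\end{lm}

\begin{proof}
Use coordinates $\xi=(X,b)$ with $Q_h=Q_h^{(0)}+X_h/\gamma$ and $w_h=\gamma a_h+b_h$. Put $R(\xi)=\bar Z(\widehat A-A)$, viewed as a vector, and $\nu=\eta_w/K$. Since $\eta_Q=\eta_w/\gamma^2$, GD becomes
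\[
\xi^+=\xi-\nu g,\qquad g=DR(\xi)^*R(\xi),\qquad \xi^{(0)}=0.
\]

\paragraph{Step 1: variation of the Jacobian.}
The $k$-th column of $D\widehat A(\xi)[\dot X,\dot b]$ is
\[
\sum_h\Big(\dot b_{h,k}\,s_k^h(\xi)+(a_{h,k}+b_{h,k}/\gamma)\,S_k^h(\xi)V^\top\dot X_hv_k\Big).
\]
At $\xi=0$ this is \eqref{eq:tangent}. The tokens have unit norm, so $\|V^\top X_hv_k\|_\infty\le\|X_h\|_F$. By Lemma~\ref{lm:softmax} and Cauchy--Schwarz, the column differs from its value at $\xi=0$ by at most
\[
\gamma^{-1}\big(\|\dot b_{:,k}\|\|X\|+\|b_{:,k}\|\|\dot X\|+3a_{\max}\|X\|\|\dot X\|\big).
\]
Summing squares over $k$ gives
\[
\|DR(\xi)-DR(0)\|\le\|\bar Z\|\,(2+3\sqrt Ka_{\max})\,\|\xi\|/\gamma .
\]
Let $\mathcal B$ be the ball $\|\xi\|\le3\|R(0)\|/\sqrt\zeta$. As $\|R(0)\|^2=2K\Delta^{(0)}$, condition \eqref{eq:lr} makes the right side at most $\sqrt\zeta/21$ on $\mathcal B$. Hence on $\mathcal B$,
\begin{equation}\label{eq:ball}
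\|DR\|\le\tfrac{22}{21}\sqrt{\bar\zeta},\qquad \|g\|\ge\tfrac{20}{21}\sqrt\zeta\,\|R\|.
\end{equation}

\paragraph{Step 2: induction.}
We maintain the bound $\|\xi\|\le3(\|R(0)\|-\|R(\xi)\|)/\sqrt\zeta$, which holds at the start. If $R=0$, the iterates stop. Otherwise, $\nu\le1/\bar\zeta$ and \eqref{eq:ball} give $\nu\|g\|\le3\|R\|/\sqrt\zeta$, so the segment from $\xi$ to $\xi^+$ lies in $\mathcal B$.

Let $\bar D$ be the average of $DR$ over this segment. Then $R^+=R-\nu\bar Dg$, and
\[
\|\bar D^*R-g\|\le\tfrac2{21}\sqrt\zeta\,\|R\|\le\tfrac1{10}\|g\|.
\]
Expanding the square,
\[
\|R^+\|^2\le\|R\|^2-\nu\Big(\tfrac95-\big(\tfrac{22}{21}\big)^2\Big)\|g\|^2\le\|R\|^2-\tfrac7{10}\nu\|g\|^2.
\]
By \eqref{eq:ball}, this gives $\|R^+\|^2\le(1-\nu\zeta/2)\|R\|^2$, the required contraction. It also gives
\[
\|R\|-\|R^+\|\ge\frac{7\nu\|g\|^2}{20\|R\|}\ge\frac{\sqrt\zeta}3\,\|\xi^+-\xi\|,
\]
which closes the induction.
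\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:rank} and Lemma~\ref{lm:descent} give \eqref{eq:linear}. For \eqref{eq:Hplus}, we list three solutions of \eqref{eq:count}. The first is $(G,J)=(N,1)$. The second is $(\lceil H_\star\rceil,2)$: this is immediate for $K\ge d$, while for $K<d$ we have $r=N-1$ and already $G=1$ works. The third, for $N\le d+1$, is $(1,\lceil K/d\rceil+1)$, since then $K+rK=NK$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

We describe the range of one group, split the $NK$ output coordinates into $G$ sets that one group can each control, and show that the $G$ attention patterns realize this split.

\paragraph{Step 1: the range of one group.}
Fix a group, with common attention vectors $s_k=(s_{ik})_{i\in[N]}$. Put
\[
p=(J-1)d,\qquad \alpha_k=(a_{(g,j),k})_{j<J},\qquad u_k=\alpha_k\otimes v_k\in\R^p.
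\]
The weights in the group sum to zero. So $\sum_ja_{(g,j),k}X_{(g,j)}v_k=Xu_k$, where $X\in\R^{d\times p}$ has blocks $X_{(g,j)}-X_{(g,J)}$ and is arbitrary. Also, $S_kz$ differs from $s_k\circ z$ by a multiple of $s_k$, which the free variables $b$ absorb. The group therefore contributes the subspace
\begin{equation}\label{eq:range}
\Big\{\big(s_{ik}(b_k+v_i^\top Xu_k)\big)_{i,k}\ :\ b\in\R^K,\ X\in\R^{d\times p}\Big\}.
\end{equation}
This is the column space of $\diag(s_{ik})\,T$, where $T$ has rows
\[
t_{ik}=(e_k,\ v_i\otimes u_k),\qquad (i,k)\in[N]\times[K].
\]
Subtracting $t_{1k}$ from $t_{ik}$ shows that, for $I\subseteq[K]$, the rows in $[N]\times I$ have rank
\begin{equation}\label{eq:product}
|I|+\dim\spn\{v_i-v_1:i\le N\}\cdot\dim\spn\{u_k:k\in I\}\ \le\ |I|+r\min\{p,|I|\}.
\end{equation}
Taking $I=[K]$ shows that \eqref{eq:count} is necessary. From now on assume \eqref{eq:count}.

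\paragraph{Step 2: partition of the rows.}
Regard $T$ as a function of $(v_k,\alpha_k)_{k\in[K]}$. By (F1), at almost every point each set $E$ of rows has its largest possible rank, which we call $\rho(E)$. At almost every point, moreover, any $r+1$ prompt tokens are affinely independent, and any $\min\{p,K\}$ of the $u_k$ are linearly independent. For the latter claim, take tokens in general position and let the relevant $\alpha_k$ be coordinate vectors, each used at most $d$ times. So equality holds in \eqref{eq:product}.

We claim that $\varphi(E):=|E|-G\rho(E)\le0$ for all $E$. For a nonempty product set,
\[
\varphi([N]\times I)=|I|\big(N-G-Gr\min\{p/|I|,1\}\big)\le0,
\]
because the bracket is nondecreasing in $|I|$ and is nonpositive at $|I|=K$ by \eqref{eq:count}.

We reduce to this case by a standard symmetry argument. The function $\varphi$ is supermodular, so the union $E^*$ of its maximizers is a maximizer. This set is invariant under every permutation of the rows that preserves $\rho$. It also contains every row in its span, since adding such a row would increase $\varphi$.

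\emph{Case $N\le d+1$.} The prompt tokens are affinely independent. Hence $\sum c_{ik}t_{ik}=0$ if and only if
\[
\sum_ic_{ik}=0\ \text{ for all }k,\qquad \sum_kc_{ik}u_k=0\ \text{ for all }i.
\]
These conditions involve only the $u_k$, which play symmetric roles. So $\rho$ is invariant under separate permutations of $i$ and of $k$. Thus $E^*$ is empty or is the whole set, and $\varphi(E^*)\le0$.

\emph{Case $N\ge d+2$.} Relabeling tokens shows that $\rho$ is invariant under $(i,k)\mapsto(\pi i,\pi k)$, for every permutation $\pi$ of $[K]$ that preserves $[N]$. There are three orbits: the diagonal of $[N]^2$, the rest of $[N]^2$, and $E_Q=[N]\times([K]\setminus[N])$.

Suppose $E^*$ contains the off-diagonal orbit. Each prompt token $v_k$ is an affine combination of the other $N-1\ge d+1$ prompt tokens. So $t_{kk}\in\spn\{t_{ik}:i\ne k\}$, and $E^*$ contains the diagonal too. Then $E^*$ is a product set. Otherwise $E^*$ is $\emptyset$ or $E_Q$, possibly with the diagonal added. Adding the diagonal raises both size and rank by $N$, because of the coordinates $e_1,\dots,e_N$, so it does not increase $\varphi$. In all cases $\varphi(E^*)\le0$.

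By (F2), the rows of $T$ can be partitioned into independent sets $E_1,\dots,E_G$.

\paragraph{Step 3: rational independence.}
For almost every dictionary, the matrices $v_iv_k^\top$, $(i,k)\in[N]\times[K]$, are linearly independent over $\mathbb Q$. By (F1) and countability, it suffices to show that $\sum n_{ik}v_iv_k^\top$ is not identically zero for a nonzero integer array $n$.

Suppose $n_{ik}\ne0$ with $i\ne k$. The part of the sum that is odd in both $v_i$ and $v_k$ is $n_{ik}v_iv_k^\top+n_{ki}v_kv_i^\top$, where $n_{ki}=0$ if $k>N$. This is nonzero at $v_i=e_1$, $v_k=e_2$. If instead $n$ is diagonal, the sum changes when we vary one $v_i$ with $n_{ii}\ne0$.

\paragraph{Step 4: realizing the partition.}
By Fubini's theorem, almost every dictionary satisfies Step~3 and admits a choice of $(\alpha_k)$ satisfying Step~2. Fix these, with the corresponding $T$. For diagonal matrices $D_1,\dots,D_G$ of size $NK$, consider
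\[
P(D_1,\dots,D_G)=\det\Big(\sum_gD_gTT^\top D_g\Big).
\]
This polynomial is nonzero: when $D_g$ is the indicator of $E_g$, the matrix is block diagonal with positive definite blocks.

Now substitute $D_g=\diag\big(\exp(v_i^\top Q_gv_k)\big)$. A monomial with exponents $n_{g,ik}$ becomes
\[
\exp\sum_g\Big\langle Q_g,\ \sum_{i,k}n_{g,ik}v_iv_k^\top\Big\rangle .
\]
By Step~3, distinct monomials give exponentials of distinct linear forms, and such functions are linearly independent. So $P\ne0$ for some $Q_1,\dots,Q_G$.

At these matrices, give group $g$ the weights $W_{g,k}\alpha_k$, where $W_{g,k}=\sum_i\exp(v_i^\top Q_gv_k)$. The factor $W_{g,k}$ cancels the softmax denominator in \eqref{eq:range}, so the group contributes exactly the column space of $D_gT$. Since $P\neq0$, these spaces span $\R^{N\times K}$.

Thus $\det(\TT\TT^*)$ is an analytic function of the $Q_g$ and the free entries of $a$ that is not identically zero. These variables have a joint density, so (F1) completes the proof.\qed

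\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Softmax is unchanged when a constant is added to all its inputs. Hence $s_k^h$ depends on $Q_h$ only through the projection of its columns onto $\spn\{v_i-v_1:i\le N\}$. This projection has at most $rd$ free parameters.

Let $\mathcal Y\subseteq\R^{N\times(K-N)}$ be the set of values taken by the last $K-N$ columns of $\widehat A(\theta)$. It is the image of a space of dimension at most $H(K-N+rd)$ under a map built from exponentials and arithmetic operations. By (F4), its closure $\overline{\mathcal Y}$ is definable and has dimension at most $H(K-N+rd)$.

The linear map $Z^Q\mapsto M=\bar Z^{-2}Z^\top Z^Q$ is onto a subspace of dimension $\operatorname{rank}(Z)(K-N)$. Under the hypothesis, $\overline{\mathcal Y}$ meets this subspace in a null set. So $M\notin\overline{\mathcal Y}$ for almost every $Z^Q$, and \eqref{eq:gap} gives
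\[
\inf_\theta\Delta(\theta)\ge\frac{m\tau}{2K}\operatorname{dist}(M,\overline{\mathcal Y})^2>0.
\]
If $m\ge N$, almost every $Z$ has rank $N$, which gives the last statement.\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Constants $c_i,C_i>0$ depend only on $q$. We take $c_0\le1$, so $\beta\le1$. The two heads of a group contribute equally, and $\TT\TT^*=2\sum_gY_g$, where the $Y_g$ are independent copies of
\[
Y=\operatorname{blockdiag}_k(s_ks_k^\top)+\mathcal F\mathcal F^*,\qquad (\mathcal FX)_k=\alpha_kS_kV^\top Xv_k.
\]
The scalars $\alpha_k$ are independent and centered, with variance $N$. So $\E Y$ is block diagonal. Each block equals the same matrix $\Gamma$, given by
\[
x^\top\Gamma x=\E\big[\phi_x^2+N\|VSx\|^2\big],\qquad \phi_x=s^\top x,\quad s=\sm(\beta V^\top z),\quad z\sim\mathcal N(0,I_d).
\]

\paragraph{Step 1: a lower bound on $\phi_x$.}
Let $W=\sum_ie^{\beta v_i^\top z}$ and $\psi=\sum_ix_ih_q(v_i^\top z)$. By (F5), $\|\psi\|_{L^2}^2=x^\top(V^\top V)^{\circ q}x\ge\|x\|^2/2$. We have $\phi_xW=\sum_ix_ie^{\beta v_i^\top z}$ and $e^{\beta u}=e^{\beta^2/2}\sum_n\beta^nh_n(u)/\sqrt{n!}$. Therefore
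\[
\frac{e^{\beta^2/2}\beta^q}{\sqrt{q!}}\,\|\psi\|_{L^2}^2=\E[\phi_xW\psi]\le\|\phi_x\|_{L^2}\|W\|_{L^4}\|\psi\|_{L^4}\le\|\phi_x\|_{L^2}\cdot Ne^{2\beta^2}\cdot3^{q/2}\|\psi\|_{L^2}.
\]
It follows that $\E\phi_x^2\ge c_1\beta^{2q}\|x\|^2/N^2$ for all $x$.

\paragraph{Step 2: a lower bound on $\Gamma$.}
Put $\mu=\E\phi_x$. Then $\phi_{x-\mu\one}=\phi_x-\mu$ and $\nabla_z\phi_x=\beta VSx$. The variance bound in (F5) and Step~1 give
\[
x^\top\Gamma x\ge\mu^2+\frac N{\beta^2}\E\phi_{x-\mu\one}^2\ge\mu^2+\frac{c_1\beta^{2q-2}}N\|x-\mu\one\|^2\ge\frac{c_2\beta^{2q-2}}N\|x\|^2.
\]
The last inequality uses $\|x\|^2\le2N\mu^2+2\|x-\mu\one\|^2$.

\paragraph{Step 3: truncation.}
Let $\mathcal E_g$ be the event $\max_{i,k}|v_i^\top Q_gv_k|\le1$, and let $\widetilde Y_g=Y_g\mathbf 1_{\mathcal E_g}$. On $\mathcal E_g$, all attention weights are at most $e^2/N$. Hence $\|s_k\|^2$ and $\|S_k\|$ are at most $e^2/N$. The event does not involve the $\alpha_k$, so $\E\widetilde Y_g$ is again block diagonal. We obtain
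\[
\|\widetilde Y_g\|\le B:=\frac{C_1\|V\|^2\|\widehat V\|^2}N,\qquad \|\E\widetilde Y_g\|\le\frac{C_1\|V\|^2}N.
\]
Without truncation, $\|Y_g\|\le1+3N\|V\|^2\|\widehat V\|^2\le4N^2K$. Also $\mathbb P(\mathcal E_g^c)\le2NKe^{-\ell/(2c_0^2)}$. Since $\ell\ge1$ and $N^4K^2\ell^{q-1}\le e^{(q+3)\ell}$, a small enough $c_0=c_0(q)$ ensures both
\[
G\,\mathbb P(\mathcal E_g^c)\le\frac\delta2,\qquad 4N^2K\,\mathbb P(\mathcal E_g^c)\le\frac{c_2\beta^{2q-2}}{2N}.
\]
With Step~2, the second bound yields $\E\widetilde Y_g\succeq c_3N^{-1}\ell^{1-q}I$.

\paragraph{Step 4: concentration.}
Apply (F6) to the $\widetilde Y_g$, with $\mu_-=c_3G/(N\ell^{q-1})$ and $\mu_+=C_1G\|V\|^2/N$. For $C$ large, the hypothesis on $G$ gives $\mu_-/(8B)\ge2\ell$. The failure probability is then at most $2NKe^{-2\ell}\le\delta/2$. With probability at least $1-\delta/2$, we also have $\widetilde Y_g=Y_g$ for all $g$. This proves \eqref{eq:spectrum}.

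Consequently,
\[
\zeta\ge\frac{cG\|\bar Z\|^2}{\kappa N\ell^{q-1}},\qquad \bar\zeta\le\frac{CG\|V\|^2\|\bar Z\|^2}N .
\]
Lemma~\ref{lm:descent} now gives the step count. The value of $\gamma$ follows from $a_{\max}\le\sqrt{3N}$ and $\sqrt{2K\Delta^{(0)}}\le\|\bar Z\|\|A\|_F$.\qed

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Let $\Omega=\bar Z^2$ and $P_n=I_n-\one\one^\top/n$. Define
\[
x_k^\star=A_k-\frac{\one^\top\Omega A_k}{\one^\top\Omega\one}\,\one,\qquad p_k=\Omega x_k^\star\in\one^\perp.
\]
Thus $x_k^\star$ is the residual of the best fit by uniform attention. The linear map $A_k\mapsto p_k$ is onto $\one^\perp$, and its kernel is $\spn\{\one\}$. All limits below are taken as $\beta\to0$, with everything else fixed.

\subsection{Proof of part (a)}

The hypotheses give $r=N-1\ge2$ and $K\le(H-1)d\le rd$. We may assume that the prompt tokens are affinely independent, that any $\min\{d,K\}$ tokens are linearly independent, and that $Z$ has rank $N$.

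\paragraph{Step 1: the first stage.}
Let $\nu=\eta_w/K\le1/(H\|\Omega\|)$. Put $C_k=(s_k^1,\dots,s_k^H)$ and $\bar s_k=C_k\one/H$. Taylor expansion gives
\[
\bar s_k=\frac\one N+O(\beta),\qquad C_kP_H=\beta F_k+O(\beta^2),\qquad F_k=\frac1NP_NV^\top(\Xi_1v_k,\dots,\Xi_Hv_k)P_H.
\]
While $\eta_Q=0$, the residual $x^{(t)}=A_k-C_kw_{:,k}^{(t)}$ obeys $x^{(t+1)}=(I-\nu C_kC_k^\top\Omega)x^{(t)}$. This iteration matrix is within $O(\beta^2)$ of $I-\nu H\bar s_k\bar s_k^\top\Omega$. Both matrices are nonexpansive in the norm $\|\bar Z\cdot\|$. So the loss does not increase, and telescoping gives
\[
x^{(t)}=(I-\nu H\bar s_k\bar s_k^\top\Omega)^tA_k+O(t\beta^2)=x_k^\star+O(e^{-c't}+\beta+t\beta^2)
\]
for some $c'>0$. Since $t_0\to\infty$ and $t_0\beta^2\to0$,
\[
P_Hw_{:,k}^{(t_0)}=\nu\sum_{t<t_0}(C_kP_H)^\top\Omega x^{(t)}=\gamma\big(F_k^\top p_k+o(1)\big).
\]
Moreover $\one^\top w_{:,k}^{(t_0)}=\one^\top(A_k-x^{(t_0)})=O(1)$, while $\gamma\to\infty$. Writing $\bar\Xi$ for the mean of the $\Xi_h$, we conclude that
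\begin{equation}\label{eq:limit}
w_{h,k}^{(t_0)}/\gamma\ \longrightarrow\ a_{h,k}:=\tfrac1N(Vp_k)^\top(\Xi_h-\bar\Xi)v_k.
\end{equation}

\paragraph{Step 2: the vectors $p_k\otimes v_k$ are independent for almost every $f$.}
Fix $Z$. For $k\le N$ we have $A_k=e_k$, so the only linear relation among $p_1,\dots,p_N$ is $\sum_{k\le N}p_k=0$. For $k>N$, the vector $p_k$ is a linear function of $f(v_k)$ that is onto $\one^\perp$. By (F1), it suffices to find one choice of $p_{N+1},\dots,p_K$ that gives independence.

Apply (F3) with $U_k=\spn\{p_k\otimes v_k\}$ for $k\le N$, and $U_k=\one^\perp\otimes v_k$ for $k>N$. Split an index set as $I_1\cup I_2$, with $I_1\subseteq[N]$ and $I_2\subseteq[K]\setminus[N]$.
\begin{itemize}
\item Suppose $I_2=\emptyset$. A relation $\sum_{k\le N}c_kp_k\otimes v_k=0$ forces all the vectors $c_kv_k$ to be equal, hence zero. The dimension is $|I_1|$.
\item Suppose $|I_2|\ge d$. The dimension is $rd\ge K$.
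\item Suppose $0<|I_2|<d$. Quotient by $\sum_{k\in I_2}U_k$, which has dimension $r|I_2|$. Each prompt token has a nonzero image $\bar v_k$ modulo $\spn\{v_l:l\in I_2\}$. A relation forces all the $c_k\bar v_k$ to be equal, so the relations form a space of dimension at most one. The total dimension is at least $r|I_2|+|I_1|-1\ge|I_1|+|I_2|$.
\end{itemize}

\paragraph{Step 3: the second stage.}
The matrix $V$ is injective on $\one^\perp$, so the vectors $Vp_k\otimes v_k$ are independent too. The family $(\Xi_h-\bar\Xi)_{h<H}$ is a nondegenerate Gaussian. By \eqref{eq:limit}, the vectors $\alpha_k=(a_{h,k})_{h<H}$ therefore have a joint density.

The dictionary splits into at most $H-1$ linearly independent sets. As in Step~2 of Appendix~\ref{app:rank}, the vectors $\alpha_k\otimes v_k$ are then almost surely independent. Since $\sum_ha_{h,k}=0$, the point $(Q,a)=(0,a)$ is a single group in the sense of Appendix~\ref{app:rank}. By \eqref{eq:range} and the rank formula in \eqref{eq:product}, its tangent map has rank $K+rK=NK$.

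Let $0<\zeta_\infty\le\bar\zeta_\infty$ be the corresponding eigenvalues; they do not depend on $\eta_w$. At $(Q^{(t_0)},w^{(t_0)}/\gamma)$, the quantities $\zeta$, $\bar\zeta$ and $a_{\max}$ converge to their values at $(0,a)$. Also $\Delta^{(t_0)}\le\Delta^{(0)}$ and $\gamma\to\infty$. So if $\eta_w\le K/(2\bar\zeta_\infty)$, then \eqref{eq:lr} holds at time $t_0$ for all small $\beta$. Lemma~\ref{lm:descent} completes the proof.\qed

\subsection{Proof of part (b)}

\paragraph{Step 1: decoupling and rescaling.}
By orthonormality, GD on $Q_h$ acts as GD with the same rate on each logit vector $V^\top Q_hv_k$. Different $k$ evolve separately, so fix $k$. Write
\[
w_{1,k}=\omega+x/\beta,\qquad w_{2,k}=\omega-x/\beta,\qquad V^\top Q_hv_k=\beta u_h,\qquad z=(x,u_1,u_2).
\]
Initially $\omega=x=0$, and $u_1,u_2$ are independent standard Gaussian vectors. The column $\widehat A_k$ equals
\[
\psi_\beta(\omega,z)=(\omega+x/\beta)\,\sm(\beta u_1)+(\omega-x/\beta)\,\sm(\beta u_2).
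\]
This function extends smoothly to $\beta=0$, where
\[
\psi_0=\frac{2\omega}N\one+\frac xNP_N(u_1-u_2).
\]
Put $F_\beta=\frac12\|\bar Z(\psi_\beta-A_k)\|^2$ and $\nu=\eta_w/(2K)\le1/(8\|\bar Z\|^2)$. The updates become
\[
\omega^+=\omega-\nu\,\partial_\omega F_\beta,\qquad z^+=z-\nu\beta^2\nabla_zF_\beta.
\]
Since $\one^\top\psi_\beta=2\omega$, we have $|\omega|\le C_0$ whenever $F_\beta$ is at most its initial value, with $C_0$ independent of $\beta$. Also $\partial_\omega^2F_\beta\le4\|\bar Z\|^2$.

Fix a radius $R$, to be chosen in Step~3. The other second derivatives are bounded on compact sets, uniformly in $\beta\le1$. So for $|\omega|\le C_0$, $\|z\|\le R$ and $\beta$ small in terms of $R$, Taylor's theorem gives
\begin{equation}\label{eq:descent}
F_\beta-F_\beta^+\ \ge\ \frac\nu2\big(|\partial_\omega F_\beta|^2+\beta^2\|\nabla_zF_\beta\|^2\big)\ \ge\ \frac{\nu\beta^2}2\|\nabla F_\beta\|^2\ \ge\ \frac12\|\nabla F_\beta\|\,\|z^+-z\|.
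\end{equation}

\paragraph{Step 2: improving on uniform attention.}
Let $F_*=\frac12\|\bar Zx_k^\star\|^2>0$. This is the minimum of $F_0$ over $\omega$ when $x=0$. At the minimizing $\omega$ and at $z=z^{(0)}$,
\[
\partial_xF_0=-p_k^\top(u_1-u_2)/N,
\]
which is almost surely nonzero because $p_k\neq0$. At every other $\omega$ we have $\partial_\omega F_0\ne0$. By compactness, there are $\rho,g_0>0$ such that $\|\nabla F_\beta\|\ge g_0$ whenever $|\omega|\le C_0$, $\|z-z^{(0)}\|\le\rho$ and $\beta$ is small.

Put $\epsilon=g_0\rho/8$. Over any fixed number of steps, the iterates converge to those of GD on the quadratic $\omega\mapsto F_0(\omega,z^{(0)})$. So after a number of steps independent of $\beta$, we have $F_\beta\le F_*+\epsilon$ and $\|z-z^{(0)}\|\le\rho/2$.

By \eqref{eq:descent}, $z$ then leaves the ball of radius $\rho$ around $z^{(0)}$ within $O(\beta^{-2})$ steps, and $F_\beta$ falls by at least $g_0\rho/4$ on the way. At the exit time,
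\[
F_\beta\le F_*-\epsilon,\qquad \|z-z^{(0)}\|\le2\rho.
\]

\paragraph{Step 3: boundedness and linear convergence.}
The triangle inequality gives
\[
\sqrt{2F_0}\ge\sqrt{2F_*}-\|\bar Z\|\,|x|\,\|u_1-u_2\|/N.
\]
So $F_0\le F_*-\epsilon/2$ forces $|x|\,\|z\|\ge c_1$ for some $c_1>0$. The derivative of $\psi_0$ in $(\omega,u_1)$ is onto $\R^N$, with least singular value $\min\{2/\sqrt N,|x|/N\}$. Hence there is $c_2>0$, \emph{independent of $R$}, such that
\begin{equation}\label{eq:PL}
\|\nabla F_\beta\|\ge\frac{c_2\sqrt{F_\beta}}{1+\|z\|}
\end{equation}
whenever $F_\beta\le F_*-\epsilon$, $|\omega|\le C_0$, $\|z\|\le R$ and $\beta$ is small in terms of $R$. Here we used that $\psi_\beta\to\psi_0$ in $C^1$ on compact sets.

Combining \eqref{eq:descent} and \eqref{eq:PL},
\[
\|z^+-z\|\le\frac4{c_2}(1+\|z\|)\Big(\sqrt{F_\beta}-\sqrt{F_\beta^+}\Big).
\]
Therefore, after the exit time, $1+\|z\|$ grows by a total factor of at most $\exp(4\sqrt{F_*}/c_2)$. Choose
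\[
R=(1+\|z^{(0)}\|+2\rho)\exp(4\sqrt{F_*}/c_2),
\]
and then choose $\beta$ small. By induction, $\|z\|\le R$ at all times. From the exit time on, \eqref{eq:descent} and \eqref{eq:PL} give
\[
F_\beta^+\le\Big(1-\frac{\nu\beta^2c_2^2}{2(1+R)^2}\Big)F_\beta.
\]
The first $O(\beta^{-2})$ steps affect only the constant $C$. Averaging over $k$ completes the proof.\qed

\end{document}
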